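# On the curse of dimensionality in multistage stochastic hydrothermal scheduling problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider hydrothermal scheduling with $n$ identical reservoirs in parallel, constant demand and one thermal plant. Inflows are stagewise independent, but may be nonstationary and correlated across reservoirs. When the horizon and the integers describing the data are at most $1/\varepsilon$, dynamic programming estimates the optimal value within $\varepsilon$ with effort $(n/\varepsilon)^{O(n)}$. We prove worst-case lower bounds that hold for all algorithms. If the terminal cost is a convex function given by a first-order oracle, then $\varepsilon^{-\Omega(n/\log^2 n)}$ oracle calls are necessary for large $n$ and small $\varepsilon$, even with randomization. With explicit data and no terminal cost, time $\varepsilon^{-\Omega(\sqrt n)}$ is necessary under the exponential time hypothesis, and the problem is PSPACE-hard when $n$ is part of the input. The proofs rest on an exact simulation: a stagewise independent multistage linear program with $m$ bounded variables per stage and penalized constraints is, up to a known factor, a scheduling problem with $O(m)$ reservoirs.

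**Keywords** Hydrothermal scheduling · SDDP algorithm · Stochastic optimization · Oracle complexity

## 1 Introduction

The operation of hydroelectric reservoirs under uncertain inflows has driven much of the development of multistage stochastic programming. The standard solution techniques are *nested decomposition* [5] and *stochastic dual dynamic programming* (SDDP) [16]. They build cutting-plane models of the cost-to-go functions, and they slow down as the number of reservoirs grows.

In deterministic convex optimization, regularization cures this kind of slowdown. The level bundle method of [14] needs $O(\varepsilon^{-2})$ oracle calls, and the exponent does not depend on the dimension. This has motivated regularized variants of SDDP, such as [1]. Van Ackooij, de Oliveira and Song [21] regularize the forward step with level sets and normal solutions, and report gains on a model of the Brazilian power system. Among their directions for future research is the extension of the complexity analysis of level methods to the multistage setting. One is led to ask whether any method can solve hydrothermal problems with effort polynomial in the horizon $T$ and in $1/\varepsilon$, with an exponent independent of the number $n$ of reservoirs.

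The available upper bounds do not achieve this. The iteration bounds of [11,13,22] can be polynomial in $T$, but the exponent of $1/\varepsilon$ grows linearly with $n$. Dimension-free bounds are known for deterministic problems [3], while the stochastic bounds of [2,12] are exponential in $T$.

The classical lower bounds do not exclude it either. Those of Zhang and Sun [22] concern algorithms of dual dynamic programming type. The oracle bound of Chow and Tsitsiklis [6] concerns deterministic algorithms for problems without convexity, and randomization removes the curse for some such problems [17]. The hardness results of [8,9] require very high accuracy or decision-dependent probabilities. Shapiro and Nemirovski [19] argued, from the behavior of scenario-tree approximations, that multistage problems should be intractable even at moderate accuracy. Notice that it is not enough to show that cost-to-go functions are hard to approximate globally by cuts. That is already so for two-stage problems, which sampling and bundle methods solve efficiently.

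We answer the question in the negative, for a special case of the model in [21]. The reservoirs are identical and have no hydraulic connection, and demand and capacities are constant. Only the inflow distributions, which are stagewise independent, and the terminal cost depend on the instance. The task is to estimate the optimal value within $\varepsilon$, for instances whose horizon and data are bounded by $1/\varepsilon$. Dynamic programming does this with effort $(n/\varepsilon)^{O(n)}$. We prove the following.

- This system simulates exactly every stagewise independent multistage linear program with bounded variables and penalized constraints. The dimension grows by a constant factor, and the unary size polynomially (Theorem 1).
- If the terminal cost is given by a first-order oracle, every randomized algorithm needs $\varepsilon^{-\Omega(n/\log^2n)}$ calls, for large $n$ and small $\varepsilon$ (Theorem 2). The exponent of dynamic programming is thus optimal up to a factor $O(\log^2 n)$.
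- With explicit data and no terminal cost, time $\varepsilon^{-\Omega(\sqrt n)}$ is necessary for each large fixed $n$, under the exponential time hypothesis. When $n$ is part of the input, the task is PSPACE-hard (Theorem 3). We do not know whether $\sqrt n$ can be replaced by $n$.

Several of our tools come from complexity theory. Theorem 3 uses the sum-check protocol of [15] and Shen's version [20] of Shamir's protocol [18]. Probabilistic proof systems were applied to the approximation of discrete stochastic problems in [7]. The hiding argument in Theorem 2 is a recursive secret sharing in the spirit of [4]. What we add is a way to run such protocols in a *convex* problem whose dimension stays *fixed* while the protocol grows, and a way to express that problem through inflows alone.

Section 2 states the model. Section 3 proves the simulation theorem, and Sect. 4 derives the lower bounds and discusses their scope. Section 5 closes with open questions.

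## 2 Preliminaries on hydrothermal scheduling and dynamic programming

We write $[a]_+=\max\{a,0\}$, and logarithms are in base two.

Consider $n$ hydro plants, each with storage capacity $1$ and turbine capacity $n+2$. The demand is $n(n+1)$ at every stage, and thermal power is available in any amount at unit cost. The inflow vectors $b^1,\dots,b^T\in\mathbb R^n_+$ are independent and finitely supported. With $x^t$ the storage, $y^t$ the turbined flow, $s^t$ the spillage and $g^t$ the thermal generation, the dynamic programming equations are

$$
Q_t(x^{t-1},b^t)=\left\{\begin{array}{ll}\min & g^t+\mathcal Q_{t+1}(x^t)\\ \text{s.t.}& x^t=x^{t-1}+b^t-y^t-s^t\\ &\sum_h y^t_h+g^t\ge n(n+1)\\ &x^t\in[0,1]^n,\ \ y^t\in[0,n+2]^n,\ \ s^t\ge0,\ \ g^t\ge0,\end{array}\right. \tag{1}
$$

where $\mathcal Q_t(x)=\mathbb E[Q_t(x,b^t)]$ and $\mathcal Q_{T+1}=\Phi$. The reservoirs start empty, so the optimal value is $v^*=\mathcal Q_1(0)$. This is the model of [21, Sect. 5.1] without cascades and with unit efficiencies.

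The terminal cost $\Phi:\mathbb R^n\to\mathbb R_+$ is *admissible* if it is convex, nonincreasing in each coordinate and 1-Lipschitz for the $\ell_1$ norm. In practice, such a function is supplied by a model with a longer horizon.

The *size* of an instance is the largest of $T$, the number of inflow outcomes per stage, and the numerators and denominators of all inflows and probabilities. We denote by $\mathrm{HS}(n,\varepsilon)$ the following task: given an instance of size at most $1/\varepsilon$, return a number within $\varepsilon$ of $v^*$. A randomized algorithm must succeed with probability at least $2/3$ on every instance. We consider two settings.

- *Oracle setting.* The inflow distributions are given. An oracle returns $\Phi(x)$ and the subdifferential $\partial\Phi(x)$ at any $x\in[0,1]^n$, for an unknown admissible $\Phi$. Only oracle calls are counted.
- *Explicit setting.* Here $\Phi=0$, and running time is counted.

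The following standard upper bound is our benchmark. Its proof is given in the appendix.

**Proposition 1** *For $\varepsilon\le1/2$, the task $\mathrm{HS}(n,\varepsilon)$ can be solved with $(n/\varepsilon)^{O(n)}$ operations and oracle calls.*

## 3 Simulation of multistage stochastic linear programs by reservoirs

Consider the problem

$$
v=\min\ \mathbb E\Big[\sum_{t=1}^T f_t(z_{t-1},z_t,\xi_t)+\varphi(z_T)\Big], \tag{2}
$$

where $z_0=0$ and $z_t\in[0,1]^m$ is a function of $\xi_1,\dots,\xi_t$. We make three assumptions.

- The $\xi_t$ are independent, and each is uniform on a list of vectors of $\mathbb Z^m$, with repetitions allowed.
- Each $f_t$ is the maximum of zero and of a list of affine functions of $(z_{t-1},z_t,\xi_t)$ with integer coefficients.
- The function $\varphi:\mathbb R^m\to\mathbb R_+$ is convex, nonincreasing, $L$-Lipschitz for the $\ell_\infty$ norm with $L$ an integer, and zero at $(1,\dots,1)$. The case $\varphi=0$ is allowed.

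The *weight* $\sigma$ of (2) is its unary size. It is the sum of $m$, $T$, $L$, the lengths of all lists, and the absolute values of all listed entries and coefficients. Constant terms count as coefficients throughout the paper.

**Remark 1** With $\varphi=0$, problem (2) is a multistage stochastic linear program whose constraints, other than bounds, appear as penalties. Random costs and matrices are also covered when $m\ge2$. Suppose that outcome $i$ has its own list of affine functions, all bounded by an integer $B$ on the cube. Represent outcome $j$ by $\xi_t=(j,j^2,0,\dots,0)$, and subtract $B(j-i)^2$ from each function in list $i$. This term is affine in $\xi_t$, and it makes the function nonpositive when $j\ne i$.

**Theorem 1** *Let $n\ge6m+7$. Without access to $\varphi$, one can compute in time polynomial in $n\sigma$*

- *inflow distributions for (1) of size polynomial in $n\sigma$,*
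- *a set $Z$ of $m$ plants, and*
- *rationals $p,\lambda>0$ and $\pi\in[1/2,1]$, with $1/p$ and $1/\lambda$ polynomially bounded in $\sigma$,*

*such that $\Phi(x)=(p/\pi)\,\varphi(x_Z/\lambda)$ is admissible and $v^*=p\,v$.*

We first break (2) into elementary instructions, and then execute these with water.

### 3.1 Register programs

A *register program* acts on real registers $\zeta_1,\dots,\zeta_d$. They are initially zero, and register $i$ has a range $[l_i,u_i]$ with integer endpoints. The program is a fixed sequence of instructions of three kinds.

- *Choose $i$.* The decision maker, who knows the past, writes any value of $[l_i,u_i]$ in register $i$.
- *Draw.* Some registers are overwritten by a random vector independent of the past.
- *Charge.* The decision maker pays $[\beta+\sum_{i\in I}\pm\zeta_i]_+$, where $\beta$ is an integer and $1\le|I|\le3$. We require this expression to vanish at some point of the ranges.

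**Lemma 1** *Problem (2) has the same optimal value as a register program with $d=3m+3$ registers, ranges within $[-\sigma^2,\sigma^2]$ and $O(\sigma^2)$ instructions, followed by the cost $\varphi$ applied to $m$ registers of range $[0,1]$.*

*Proof* Two blocks of $m$ registers, of range $[0,1]$, hold $z_{t-1}$ and $z_t$ in alternation. A third block, of range $[-\sigma,\sigma]$, holds $\xi_t$. One register holds a number $\theta\in[0,\sigma^2]$, and two accumulators have range $[-\sigma^2,\sigma^2]$.

For stage $t$, draw $\xi_t$, choose $z_t$ and $\theta$, and charge $[\theta]_+$. Then treat each affine function $\alpha$ in the list of $f_t$ as follows. By repeating terms, write $\alpha=\beta+a_1+\dots+a_J$, where each $a_j$ is plus or minus a register. Choose $A_0,\dots,A_J$ one after the other in alternating accumulators, and charge along the way

$$
[\beta-A_0]_+,\qquad [A_{j-1}+a_j-A_j]_+\quad(j=1,\dots,J),\qquad [A_J-\theta]_+ .
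$$

Each of these charges vanishes somewhere in the ranges. Their sum is at least $[\alpha-\theta]_+$, so the stage costs at least $\theta+\sum_\alpha[\alpha-\theta]_+\ge f_t$. Equality holds when the $A_j$ are the partial sums and $\theta=f_t$, and these values lie in the ranges. □

### 3.2 Opening and closing turbines with inflows

A plant whose inflow saturates its turbine cannot generate power from its stored water. The inflows can therefore decide which reservoirs are available.

**Lemma 2** *Let $S$ be a nonempty set of plants, let $D\in[0,1]$, and let $\gamma\in\mathbb R_+^n$ vanish on $S$. There is an inflow vector $b(S,D,\gamma)$ such that every feasible transition of (1) from $x$ to $x'$, with thermal generation $g$, satisfies*

$$
0\le x'\le x+\gamma-\rho,\qquad \rho_h\le0\ \ (h\notin S),\qquad \sum_h\rho_h+g\ge D \tag{3}
$$

*for some $\rho\in\mathbb R^n$. Conversely, every solution of (3) with $\rho\in[-1,1]^n$, $x'\in[0,1]^n$ and $g\ge0$ gives a feasible transition.*

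*Proof* Set $\kappa_h=1$ for all plants of $S$ but one, and $\kappa_h=n-|S|+1+D$ for the remaining one. Then $1\le\kappa_h\le n+1$ and $\sum_{h\in S}\kappa_h=n+D$. Define

$$
b_h=n+2-\kappa_h\quad(h\in S),\qquad b_h=n+2+\gamma_h\quad(h\notin S),
$$

and substitute $\rho=y-b+\gamma$. Since $\sum_h(b_h-\gamma_h)=n(n+1)-D$, the demand constraint becomes the last inequality of (3). The water balance becomes the first one, with the spillage as slack. The turbine bounds become $\rho_h\in[-(n+2),0]$ outside $S$, and $\rho_h\in[-b_h,\kappa_h]\supseteq[-1,1]$ on $S$. □

We call $S$ the *open set*, $D$ the *net demand*, $\gamma$ the *gift* and $\rho$ the *net release*. Closed plants can still gain water at the expense of open ones. Random audits will make such transfers unprofitable.

### 3.3 Proof of Theorem 1

*Encoding.* Take the program of Lemma 1. Assign to register $i$ two plants $i^+$ and $i^-$, with *nominal storages*

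$$
e_{i^+}=\lambda(\zeta_i-l_i),\qquad e_{i^-}=\lambda(u_i-\zeta_i).
$$

These add up to $V_i=\lambda(u_i-l_i)\le V:=2\lambda\sigma^2$. Before a register is first loaded, and after it is cleared, both nominal storages are zero. One more plant, numbered $0$, is the *reserve*. This uses $2d+1=6m+7$ plants. The reserve and any remaining plants have nominal storage zero.

A charge multiplied by $\lambda$ can be written as

$$
\Big[D-\sum_{h\in S}e_h\Big]_+ , \tag{4}
$$

where $S$ contains $i^-$ if $\zeta_i$ appears with a plus sign, and $i^+$ if it appears with a minus sign. We may take $D\ge0$. Since the charge vanishes somewhere, $D$ is at most the sum of the $V_i$ over the registers involved.

*Working stages.* We use four kinds of inflow vectors $b(S,D,\gamma)$.

| Stage | $S$ | $D$ | $\gamma$ |
|---|---|---|---|
| idle | $\{0\}$ | $0$ | $0$ |
| load | $\{0\}$ | $0$ | nominal storages of the loaded values |
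| clear $i$ | $\{0,i^+,i^-\}$ | $V_i$ | $0$ |
| choose $i$ | $\{0,i^+,i^-\}$ | $0$ | $0$ |

The first stage loads the value zero into all registers. A draw is executed by clearing the registers concerned, one by one, and then loading the random vector. A choice is executed by a choose stage, and a charge by an idle stage. One more idle stage ends the horizon. Let $K$ be the number of these *working stages*, and set

$$
\lambda=\frac1{2\sigma^2K(2d+1)},\qquad p_1=\frac1{2K},\qquad p_2=\frac{p_1}{K+L},\qquad p=\lambda p_2 .
$$

Thus $K(2d+1)V=1$, and all net demands used here lie in $[0,1]$.

*Audits.* After the working stage of each choice and each charge we insert a stage with two outcomes. One outcome is idle. The other is an *audit* $b(S,D,\gamma)$, whose gift is one unit to the reserve. After "choose $i$" the audit has $S=\{i^+,i^-\}$ and $D=V_i$. After a charge it has the $S$ and $D$ of (4).

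Let $\pi'$ be the probability that no earlier audit has occurred. We give the audit probability $p_1/\pi'$ after a choice and $p_2/\pi'$ after a charge, independently of all other stages. A given audit is then the first to occur with probability exactly $p_1$ or $p_2$, respectively. The probability $\pi$ that none occurs is at least $1-Kp_1=1/2$.

Let $Z$ consist of the plants $i^+$ of the registers that hold $z_T$. The function $\Phi$ has Lipschitz constant $p_2L/\pi\le1$, so it is admissible. All inflows are multiples of $\lambda$ and at most $n+3$, and the audit probabilities have denominators at most $1/p_2$. This gives the bounds on size and time.

*Proof that $v^*\le pv$.* Take an optimal policy of the register program, and keep the storages at their nominal values until the first audit. This needs no thermal power. At the first audit, release water from $S$ and generate the shortfall (4) thermally. The shortfall is zero after a choice, and it is $\lambda$ times the charge after a charge.

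The reserve is now full. At each later working stage, use it to meet the net demand and to raise every plant $i^\pm$ to the level $V_i$, spilling any excess. This takes at most $(2d+1)V$ per working stage, so the reserve suffices. Each later audit directly follows a working stage, and can be met from the plants of its open set. The terminal cost is zero because $\varphi(1,\dots,1)=0$.

The expected cost of this policy is $p_2\lambda\,\mathbb E[\text{sum of charges}]+p\,\mathbb E[\varphi(z_T)]=pv$.

*Proof that $v^*\ge pv$.* Take any feasible policy of (1), and follow it along the histories in which no audit occurs. Its decisions are then functions of the past draws. We define a policy of the register program by writing, at "choose $i$", the value whose nominal storages are

$$
e'_{i^+}=\min\{x'_{i^+},V_i\},\qquad e'_{i^-}=V_i-e'_{i^+}.
$$

Primes denote values at the end of a stage. Along such a history, let $G$ be the total thermal generation, and let $\Delta$ be the sum of the deficits $[V_i-x'_{i^+}-x'_{i^-}]_+$ over all choose stages. We claim that at all times

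$$
E:=\sum_h[x_h-e_h]_+\le G+\Delta . \tag{5}
$$

Initially $E=0$. By (3), the reserve and every closed plant satisfy

$$
[x'_h-e'_h]_+\le[x_h-e_h]_+-\rho_h . \tag{6}
$$

At an idle or load stage, summing (6) gives $E'\le E+g$.

At a stage "choose $i$" or "clear $i$", let $X$ and $W$ be the actual and nominal totals of the pair $i^\pm$, so that $W'=W-D$. By the definition of $e'$, the contribution of the pair to $E'$ equals $[X'-W']_+$. Moreover,

$$
[X'-W']_+=X'-W'+[W'-X']_+\le (X-W)+D-\rho_{i^+}-\rho_{i^-}+[W'-X']_+ .
$$

Here $X-W$ is at most the contribution of the pair to $E$. Adding (6) for the other plants and using (3), we get $E'\le E+g+[W'-X']_+$. The last term is the deficit at a choose stage, and is zero at a clear stage. This proves (5).

By (3), an audit met in state $x$ costs at least $[D-\sum_{h\in S}x_h]_+$. After a choice, this is the deficit. After a charge, by (5), it is at least $\lambda$ times the charge, minus $G+\Delta$. At the end of the horizon, monotonicity and (5) give

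$$
\pi\,\Phi(x)\ge p\,\varphi(z_T)-p_2L(G+\Delta).
$$

Audits are independent of the draws, and costs after the first audit are nonnegative. The expected cost of the policy is therefore at least

$$
p\,\mathbb E\big[\text{sum of charges}+\varphi(z_T)\big]+\mathbb E\big[\pi G+p_1\Delta-p_2(K+L)(G+\Delta)\big].
$$

The first term is at least $pv$. The second is nonnegative because $p_2(K+L)=p_1\le\pi$. □

## 4 Lower bounds for hydrothermal scheduling

### 4.1 Storing the history in few state variables

Our hard problems are most easily described with costs that depend on past outcomes. A *look-back problem* has independent symbols $r_1,\dots,r_T$, uniform on $\{0,\dots,N-1\}$, and decisions $w_0,\dots,w_T\in[0,1]^k$. The decision $w_t$ is a function of $r_1,\dots,r_t$. The value of the problem is

$$
v=\min\ \mathbb E\Big[c_0(w_0)+\sum_{t=1}^Tc_t(w_{t-1},w_t;r_1,\dots,r_t)+\big(1-w_T[j(r)]\big)\Big]. \tag{7}
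$$

Here $j(r)$ is a coordinate index that depends on the whole sequence $r=(r_1,\dots,r_T)$. This last term may be absent.

The symbols are split into at most $k$ groups of at most $\ell$ symbols each, and we put $q=N^\ell$. Each $c_t$ depends on the symbols of at most four groups, fixed in advance. For each value of these symbols, $c_t$ is the maximum of at most $B$ affine functions, including zero. Their coefficients are integers whose absolute values sum to at most $B$.

**Proposition 2** *There is an absolute constant $C_0$ with the following property. Let $n\ge12k+7$ and $\Theta=(nTqB)^{C_0}$. Without knowing $j(\cdot)$, one can compute, in time polynomial in $\Theta$, inflow distributions of size at most $\Theta$ and rationals $p\ge1/\Theta$ and $\bar v$ such that*

$$
v^*=p\,(v+\bar v)
$$

*for an admissible $\Phi$.*

*If the last term of (7) is absent, then $\Phi=0$. Otherwise, for each $x\in[0,1]^n$ there is a set of at most $3^k$ sequences $r$, not depending on $j(\cdot)$, such that the values of $j$ on this set determine $\Phi(x)$ and $\partial\Phi(x)$.*

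*Proof* Let $\bar u_t\in\{0,\dots,q-1\}^k$ record the history. The base-$N$ digits of its $i$th coordinate are the symbols of group $i$, with zeros for the symbols not yet drawn. Then $\bar u_t=\bar u_{t-1}+\xi_t$, where the integer vector $\xi_t$ depends only on $r_t$. Put $\xi_0=0$ and $u_{-1}=0$.

We build a problem (2) with stages $0,\dots,T$ and $m=2k$. Its decisions are $z_t=(w_t,z'_t)$, and $u_t=q(\mathbf 1-z'_t)$ is meant to equal $\bar u_t$. Let $I_t$ be the set of groups on which $c_t$ depends. Write $c_t^a$ for $c_t$ when the coordinates of $\bar u_t$ in $I_t$ equal $a$. Define

$$
f_t=\max_a\Big\{c^a_t(w_{t-1},w_t)+B\big(2a^\top u_{t,I_t}-\|a\|_2^2\big)\Big\}+\Lambda\,\|u_t-u_{t-1}-\xi_t\|_\infty ,
$$

where $a$ runs over the possible values of $\bar u_{t,I_t}$ and $\Lambda=8Bq(T+1)+2kq$. If (7) has no last term, let $\varphi=0$. Otherwise, identify the sequences $r$ with the values $a$ of $\bar u_T$, and set

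$$
\varphi(z)=\max_a\Big\{\big[1-w[j(a)]\big]_++2a^\top u-\|a\|_2^2\Big\}. \tag{8}
$$

The choice $a=0$ shows that $f_t$ and $\varphi$ are nonnegative. The function $\varphi$ is convex, nonincreasing in $z$, zero at $z=\mathbf 1$, and Lipschitz with $L=1+2kq^2$. Each $f_t$ is a maximum of at most $2kBq^4$ affine functions, so the weight is polynomial in $kTqB$.

We have $2a^\top u-\|a\|_2^2=\|u\|_2^2-\|u-a\|_2^2$ and $0\le c_t^a\le B$. Hence, when $u_t=\bar u_t$ for all $t$, each maximum is attained at the true value of $a$. The expected cost then equals that of (7) plus the constant

$$
\bar v=B\sum_t\mathbb E\|\bar u_{t,I_t}\|_2^2+\mathbb E\|\bar u_T\|_2^2 ,
$$

where the last summand is omitted if $\varphi=0$. This constant can be computed coordinate by coordinate.

For any other choice of the $u_t$, each error $\|u_t-\bar u_t\|_\infty$ is at most $\sum_\tau\|u_\tau-u_{\tau-1}-\xi_\tau\|_\infty$. The maximum in $f_t$ is $8Bq$-Lipschitz in $u_t$, and $\varphi$ is $2kq$-Lipschitz in $u$. By the choice of $\Lambda$, replacing every $u_t$ by $\bar u_t$ does not increase the cost. Thus (2) has value $v+\bar v$, and Theorem 1 applies.

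Finally, a query $x\in[0,1]^n$ to $\Phi$ evaluates (8) at a point with $w\ge0$, where the first summand lies in $[0,1]$. A maximizing $a$ must then satisfy

$$
\|u-a\|_2^2\le\min_{a'}\|u-a'\|_2^2+1 .
$$

Since $a$ ranges over a product of integer intervals, the same inequality holds in each coordinate. This leaves at most three values per coordinate. The value and the subdifferential of (8) depend only on these at most $3^k$ candidates. □

### 4.2 A lower bound in the oracle setting

**Theorem 2** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le2^{-C\log^2n}$, every randomized algorithm for $\mathrm{HS}(n,\varepsilon)$ in the oracle setting makes at least*

$$
\varepsilon^{-cn/\log^2n}
$$

*oracle calls in the worst case.*

We hide a label at the root of a tree and mask it repeatedly on the way to the leaves. The decision maker has to carry the label down the tree, and the terminal cost checks it. Many leaves must be inspected to learn anything about the root. On the other hand, a wrong label can be repaired only at rate $O(1/n)$ per step, even with fractional decisions. The masks enter one bit at a time, which is what makes this rate possible with $O(n)$ variables.

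*The labels.* Let $s\ge2$ and $M\ge1$ be integers, and set

$$
N=2^s,\qquad k=2N,\qquad H=kM,\qquad T=sH,\qquad \delta=2/N .
$$

We regard symbols as vectors of $\mathbb F_2^s$, and cut the steps $1,\dots,T$ into $H$ *blocks* of $s$ consecutive steps. A group consists of $M$ consecutive blocks, so that $q=2^{s^2M}$.

Each step $t$ has a *direction* $\eta_t\in\mathbb F_2^s$. Let $U$ be the span of the earlier directions of the same block. If $r_t\notin U$, put $\eta_t=r_t$. Otherwise let $\eta_t$ be $r_t$ plus the first unit vector outside $U$. This rule has two properties:

(a) the $s$ directions of a block always form a basis;

(b) given the past, $\eta_t$ takes each value with probability at most $\delta$.

The histories made of complete blocks form a tree of height $H$. The hidden data are a root label $a_0\in\mathbb F_2^s$ and a *mask* of $s$ bits at each nonleaf node. If step $t$ is the $i$th of its block, let $\beta_{t-1}$ be the $i$th bit of the mask at the node where the block starts. Define

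$$
a_t=a_{t-1}+\beta_{t-1}\eta_t\quad(t=1,\dots,T),\qquad \beta_T=0 .
$$

For fixed hidden data, $(a_t,\beta_t)$ is a function of $r_1,\dots,r_t$. The *label* of a node is the value of $a_t$ at that node.

*The costs.* The coordinates of $w_t$ are indexed by the pairs $(a,\beta)\in\mathbb F_2^s\times\{0,1\}$. Let

$$
c_0=\max\Big\{0,\ \max_{a\ne0,\ \beta}w_0[a,\beta]\Big\},
$$

$$
c_t=\max\Big\{0,\ \ \sum_{a,\beta}w_{t-1}[a,\beta]-1,\ \ \max_{a,\beta}\big(w_t[a,\beta]-w_{t-1}[a,0]-w_{t-1}[a+\eta_t,1]\big)\Big\},
$$

and let $j(r)=(a_T,0)$. This is a look-back problem with $B=k+2$. Only $j(\cdot)$ depends on the hidden data.

**Lemma 3** *For all masks, $v=0$ if $a_0=0$, and $v\ge q^{-4}/2$ if $a_0\ne0$.*

*Proof* Write $(a,\beta)=(a_{t-1},\beta_{t-1})$. Checking the two values of $\beta$ gives

$$
w_{t-1}[a_t,0]+w_{t-1}[a_t+\eta_t,1]=w_{t-1}[a,\beta]+w_{t-1}[a+\eta_t,1-\beta]. \tag{9}
$$

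If $a_0=0$, let $w_t$ be the unit vector at $(a_t,\beta_t)$. By (9), all costs vanish.

Now let $a_0\ne0$. Take any policy and put $\omega_t=\mathbb E\,w_t[a_t,\beta_t]$. By (b), the conditional expectation of the last term in (9) is at most $\delta$ times the sum of the coordinates of $w_{t-1}$ other than $(a,\beta)$. The definition of $c_t$ therefore yields

$$
\omega_t\le\omega_{t-1}+\delta\,(1+\mathbb Ec_t-\omega_{t-1})+\mathbb Ec_t ,
$$

and hence

$$
1-\omega_t\ge(1-\delta)(1-\omega_{t-1})-2\,\mathbb Ec_t .
$$

Moreover, $\omega_0\le c_0$. By induction, $1-\omega_T+2\sum_{t=0}^T\mathbb Ec_t\ge(1-\delta)^T$, so that $v\ge(1-\delta)^T/2$. Since $1-\delta\ge4^{-\delta}$ for $0\le\delta\le1/2$ and $\delta T=4sM$, we have $(1-\delta)^T\ge2^{-8sM}\ge q^{-4}$. □

**Lemma 4** *Let the masks be independent and uniform. For any set of fewer than $2^H$ leaves, the joint distribution of their labels does not depend on $a_0$.*

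*Proof* We show by induction on $h$ that, for fewer than $2^h$ leaves below a node of height $h$, the distribution of their labels does not depend on the label of that node. For $h=0$ the set is empty.

For $h\ge1$, at most one child has $2^{h-1}$ or more of the selected leaves below it. Given the labels of all children, the subtrees are independent. By the induction hypothesis, the conditional distribution of the selected labels depends only on the label of the exceptional child, if there is one. That label is the label of the parent plus a uniform linear combination of the directions leading to the child. By (a), it is uniform on $\mathbb F_2^s$, whatever the label of the parent. □

*Proof of Theorem 2* Let $s$ be the largest integer with $12\cdot2^{s+1}+7\le n$, and apply Proposition 2. The numbers $n$, $T$ and $B$ are bounded by fixed powers of $q$. Hence there is an absolute constant $C_1$ such that $q^{C_1}\le1/\varepsilon$ implies

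$$
\Theta\le1/\varepsilon\qquad\text{and}\qquad 2\varepsilon<pq^{-4}/2 .
$$

Take the largest $M$ with $q^{C_1}\le1/\varepsilon$. With $C=4C_1$ we have $M\ge4$. By Lemma 3, a solution of $\mathrm{HS}(n,\varepsilon)$ tells whether $a_0=0$.

Let $a_0$ be zero or a fixed nonzero vector with equal probabilities, and let the masks be independent and uniform. The inflow distributions do not depend on these data. By Proposition 2, an algorithm making fewer than $2^H/3^k$ calls can be simulated by reading fewer than $2^H$ leaf labels.

Fix the random choices of the algorithm. The probability of any transcript is then the probability that a fixed set of fewer than $2^H$ leaves carries given labels. By Lemma 4, it is the same for both values of $a_0$. The algorithm thus succeeds with probability at most $1/2$ on average over the instances.

Consequently, the number of calls must be at least

$$
2^{kM}/3^k\ \ge\ 2^{k(M-2)}\ \ge\ 2^{2k(M+1)/5}\ \ge\ \varepsilon^{-2k/(5C_1s^2)},
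$$

where the last inequality uses the maximality of $M$. The result follows from $k>(n-7)/24$ and $s\le\log n$. □

### 4.3 Lower bounds in the explicit setting

The *exponential time hypothesis* (ETH) states that, for some $\tau_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\tau_0\nu})$.

Call a CNF formula *sparse* if each clause has at most three variables and each variable occurs in at most three clauses. By the sparsification lemma [10], ETH implies the analogous statement with $\nu$ the number of clauses. Replacing the occurrences of each variable by copies, linked by a cycle of implications, makes a formula sparse at linear cost. Under ETH there is therefore $\tau>0$ such that sparse formulas with $\nu$ variables cannot be decided in time $O(2^{\tau\nu})$.

**Theorem 3** *Consider the explicit setting.*

1. *Under ETH, there are $c,n_0>0$ such that, for every fixed $n\ge n_0$, no deterministic algorithm solves $\mathrm{HS}(n,\varepsilon)$ in time $O(\varepsilon^{-c\sqrt n})$. The same holds for randomized algorithms if ETH holds for bounded-error randomized algorithms.*
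2. *If $n$ and $1/\varepsilon$ are part of the input and written in unary, then $\mathrm{HS}(n,\varepsilon)$ is PSPACE-hard.*

The protocols of [15,20] share the following structure. Let $N\ge7$ be a prime, and regard the symbols as elements of $\mathbb F_N$. A *chain* specifies, for $t=t_0,\dots,T$ with $0\le t_0<T$,

- a degree bound $d_t\le3$;
- a polynomial $P_t\in\mathbb F_N[X]$ of degree at most $d_t$, depending on $r_1,\dots,r_t$;
- a map $\Gamma_t$ from the polynomials of degree at most $d_t$ to $\mathbb F_N$, depending on at most three prescribed symbols among $r_1,\dots,r_t$.

We require $d_T=0$, $P_T=1$ and

$$
\Gamma_t(P_t)=P_{t-1}(r_t)\qquad(t_0<t\le T). \tag{10}
$$

The *output* of the chain is $\Gamma_{t_0}(P_{t_0})$. In our applications the maps $\Gamma_t$ are easy to compute, whereas the polynomials $P_t$ are not.

**Lemma 5** *From the maps $\Gamma_t$ alone one can construct a look-back problem with $k=N^2$ and $B=2N^4$, without the last term of (7), in which each cost depends on at most four symbols. If the output is always zero, then $v=0$. In general,*

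$$
v\ \ge\ \mathbb P[\text{output}\ne0]\ \prod_{t=t_0}^T(1-d_t/N).
$$

*Proof* Index the coordinates of $w$ by $\mathbb F_N\times\mathbb F_N$, and put

$$
\delta_t=d_t/N,\qquad \psi_P(w)=\frac1N\sum_{r\in\mathbb F_N}w[r,P(r)].
$$

Let $c_t=0$ for $t<t_0$. For $t_0\le t<T$, define

$$
c_t=N\max_{\deg P\le d_t}\Big[\psi_P(w_t)-\delta_t-(1-\delta_t)\,w_{t-1}[r_t,\Gamma_t(P)]\Big]_+ .
$$

For $t=t_0$, the entry $w_{t-1}[r_t,a]$ is to be read as the constant $1$ if $a=0$, and as $0$ otherwise. Finally, let

$$
c_T=N\big[1-w_{T-1}[r_T,\Gamma_T(1)]\big]_+ .
$$

These costs have the required form.

Suppose the output is always zero, and let $w_t$ be the indicator of the graph of $P_t$. By (10), the entry $w_{t-1}[r_t,\Gamma_t(P_t)]$ equals one. The bracket for $P=P_t$ therefore vanishes, and so does $c_T$. Any other $P$ agrees with $P_t$ at no more than $d_t$ points, so $\psi_P(w_t)\le\delta_t$ and its bracket vanishes too. Thus $v=0$.

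For the lower bound, take any policy, and condition on values of $r_1,\dots,r_{t_0}$ for which the output is nonzero. Put $\omega_t=\mathbb E\,\psi_{P_t}(w_t)$ for $t_0\le t<T$, together with $\omega_{t_0-1}=0$ and $\omega_T=1$. For $t>t_0$, the symbol $r_t$ is uniform and independent of $w_{t-1}$ and $P_{t-1}$. Hence (10) gives

$$
\mathbb E\,w_{t-1}[r_t,\Gamma_t(P_t)]=\omega_{t-1},
$$

and this also holds for $t=t_0$ by our convention. Taking $P=P_t$ in $c_t$ yields

$$
1-\omega_t\ge(1-\delta_t)(1-\omega_{t-1})-\mathbb Ec_t\qquad(t_0\le t\le T).
$$

Iterating gives $\sum_t\mathbb Ec_t\ge\prod_t(1-\delta_t)$. □

*Proof of Theorem 3* Consider a sparse formula with $\nu$ variables and $\mu\le3\nu$ clauses. Let $F_j$ be the multilinear polynomial, in the variables of clause $j$, that agrees with the clause on Boolean inputs. Then $F=F_1\cdots F_\mu$ has degree at most three in each variable.

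Both chains below reach a time $t_1$ at which $P_{t_1-1}(r_{t_1})=F(\chi)$, where each coordinate of $\chi$ is a prescribed symbol among $r_1,\dots,r_{t_1}$. They are completed by $\mu$ steps of degree zero:

$$
P_{t_1+j-1}=\prod_{i>j}F_i(\chi),\qquad \Gamma_{t_1+j-1}(P)=F_j(\chi)\,P\qquad(j=1,\dots,\mu). \tag{11}
$$

These steps satisfy (10) and end with $P_T=1$.

*Item 1.* Put $\chi_i=r_{\nu+i}$, $t_0=\nu$ and $t_1=2\nu$. For $i=1,\dots,\nu$, let $d_{\nu+i-1}=3$ and

$$
P_{\nu+i-1}(X)=\sum_{a_{i+1},\dots,a_\nu\in\{0,1\}}F(\chi_1,\dots,\chi_{i-1},X,a_{i+1},\dots,a_\nu)\prod_{j>i,\ a_j=1}r_j ,
$$

$$
\Gamma_{\nu+i-1}(P)=P(0)+r_iP(1).
$$

Together with (11), this is a chain with $T\le5\nu$. Its output is the sum of $\prod_{j:\,a_j=1}r_j$ over all satisfying assignments $a$.

If the formula is unsatisfiable, then $v=0$ by Lemma 5. Otherwise the output is a nonzero multilinear polynomial in $r_1,\dots,r_\nu$. By induction on $\nu$, such a polynomial is nonzero with probability at least $(1-1/N)^\nu$. Hence

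$$
v\ge(1-1/N)^\nu(1-3/N)^\nu\ge2^{-8\nu/N}.
$$

Fix $n$, and let $N$ be the largest prime with $12N^2+7\le n$. By Bertrand's postulate, $N\ge\sqrt n/8$ for large $n$. Split the symbols into $N^2$ groups of at most $\lceil5\nu/N^2\rceil$ symbols, so that $q\le N\,2^{5\nu/N}$.

Proposition 2 now reduces satisfiability to $\mathrm{HS}(n,\varepsilon)$. Both $1/\varepsilon$ and the time of the reduction are at most $(n\nu)^{C_2}2^{C_2\nu/N}$, for an absolute constant $C_2$. Take $c=\tau/(16C_2)$, and $n$ large enough that $c\sqrt n\ge1$. An algorithm with running time $O(\varepsilon^{-c\sqrt n})$ would decide sparse formulas in time $\nu^{O(1)}2^{\tau\nu/2}$, contradicting ETH. The reduction is deterministic, so the randomized statement follows in the same way.

*Item 2.* Deciding a quantified formula $\mathsf Q_1X_1\cdots\mathsf Q_\nu X_\nu\,F$ is PSPACE-complete. It remains so for sparse matrices, since the copies of each variable can be linked to it by a cycle of implications and quantified existentially in the innermost position. Following [20], define operators on polynomials by

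$$
\forall_iR=R_0R_1,\qquad \exists_iR=1-(1-R_0)(1-R_1),\qquad \mathsf L_iR=(1-X_i)R_0+X_iR_1,
$$

where $R_0$ and $R_1$ are obtained by setting $X_i=0$ and $X_i=1$. The operators $\mathsf L_i$ preserve values on Boolean inputs. The truth value of the formula is therefore

$$
\mathsf Q_1\mathsf L_1\ \mathsf Q_2\mathsf L_1\mathsf L_2\ \cdots\ \mathsf Q_\nu\mathsf L_1\cdots\mathsf L_\nu\ F .
$$

Number these operators $O_0,\dots,O_{t_1-1}$ from the left, and let $R^t$ be the polynomial to the right of $O_t$. Each quantifier acts on a multilinear polynomial, so every $R^t$ has degree at most three in each variable.

Process the operators from the left, keeping a current value for each variable met so far. Suppose that $O_t$ acts on $X_i$. Let $P_t$ be $R^t$ as a polynomial in $X_i$, with its other variables at their current values. Let $\Gamma_t(P)$ be $O_tP$, evaluated at the current value of $X_i$ if $O_t=\mathsf L_i$. Then make $r_{t+1}$ the current value of $X_i$.

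Since $R^{t-1}=O_tR^t$, condition (10) holds. Completing by (11) gives a chain with $t_0=0$ whose output is the truth value. Choose a prime $N$ between $6t_1$ and $12t_1$. By Lemma 5, $v=0$ for a false formula, and $v\ge1-3t_1/N\ge1/2$ for a true one.

Since $T\le N^2$, each symbol can form its own group, and $q=N$. With $n=12N^2+7$, all quantities in Proposition 2 are polynomial in $\nu$. □

### 4.4 General comments on the lower bounds

The bounds also apply to methods that produce only decisions, such as rolling-horizon schemes.

**Corollary 1** *Consider a procedure that is given an instance of size at most $1/\varepsilon$, observes the inflows stage by stage, and outputs feasible decisions of expected cost at most $v^*+\varepsilon/2$. With other constants, the bound of Theorem 2 and the randomized bound of Theorem 3, item 1, hold for its worst-case effort along one scenario, preprocessing included.*

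*Proof* We may cap thermal generation at the demand. The cost of a scenario then lies in an interval of length $Tn(n+1)+n$. By Chebyshev's inequality, the average over $O(T^2n^4/\varepsilon^2)$ simulated runs solves $\mathrm{HS}(n,\varepsilon)$. For $n\le1/\varepsilon$ this is $O(\varepsilon^{-8})$ runs, each with one further evaluation of $\Phi$. The exponents change by an additive constant, which is absorbed for large $n$. □

No assumption was made on trial points, stability centers, level parameters or the use of cuts. Under the hypotheses of the two theorems, no choice of these gives a total effort $C(n)\,(\text{size}/\varepsilon)^{O(1)}$ with an exponent independent of $n$, whatever the function $C(n)$.

It is observed in [21, Sect. 4.5] that hydro plants can often supply the same power in several ways at the same present cost, and normal solutions are proposed there to select one of them. In the optimal policy built in Sect. 3.3, each choice of the register program is a tie of this kind. Resolving such ties optimally is thus enough to solve the general problem (2).

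Finally, these are worst-case results. Our inflows are nonstationary, correlated across plants, and include outcomes of small probability. We have not optimized the constants, and the bounds say nothing about a particular system with a few dozen plants. They are compatible with the practical gains from regularization reported in [1,21].

## 5 Conclusions

We have shown that identical reservoirs in parallel, driven by stagewise independent inflows, simulate multistage linear programs with bounded variables and penalized constraints. With a terminal cost given by an oracle, the optimal exponent of $1/\varepsilon$ for hydrothermal scheduling lies between $\Omega(n/\log^2n)$ and $O(n)$. With explicit data it lies between $\Omega(\sqrt n)$, under ETH, and $O(n)$.

Both gaps remain open. The square root arises because Lemma 5 uses $N^2$ variables to limit the loss per step to $O(1/N)$. Section 4.2 achieves the same loss with $2N$ variables, but we do not know how to replace its hidden labels by explicit data. It would also be useful to know whether the lower bounds persist for stationary inflows, or for inflows that are independent across plants.

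## Appendix A: Proof of Proposition 1

We first show by backward induction that each $\mathcal Q_t$ is nonincreasing and 1-Lipschitz for the $\ell_1$ norm. Additional water can be spilled, which gives monotonicity. If the initial storage of a plant is reduced by $a$, its final storage, spillage and turbined flow can be reduced by amounts that sum to $a$. Replacing the lost generation by thermal power raises the total cost by at most $a$.

Let $J=\lceil nT/\varepsilon\rceil$, and restrict storages to multiples of $1/J$. Spilling down to this grid costs at most $n/J$ per stage, so the optimal value changes by at most $\varepsilon$. In the restricted problem, a transition from $x$ to $x'\le x+b$ costs

$$
\Big[n(n+1)-\sum_h\min\{n+2,\ x_h+b_h-x'_h\}\Big]_+ .
$$

Backward recursion uses $(J+1)^n$ values of $\Phi$ and at most $\varepsilon^{-2}(J+1)^{2n}$ such transitions. Since $T\le1/\varepsilon$, both numbers are $(n/\varepsilon)^{O(n)}$. □
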